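# How Far the Missing Mass Can Be Forecast: A Sharp Threshold in the Accrual Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask when $n$ independent observations determine, in relative error, the missing mass that will remain after $Tn$ observations, for a fixed $T>1$. We assume only that the lower and upper accrual rates satisfy $\underline\rho\le\overline\rho<1$, and use no regular variation. The answer depends on the single number $\theta=(\overline\rho-\underline\rho)/(1-\underline\rho)$. Below a threshold $\Theta(T)$, a linear program that knows neither rate is strongly consistent, and its error exponent is optimal whenever the two rates differ. Above the threshold, every forecast is off by a power of $n$, with probability at least $1/3$ and for infinitely many $n$, on some distribution with these rates. An obstacle problem gives both the exponent and the threshold. We identify $\Theta(T)$ with a conformal invariant for $T\ge7$, and show that $\Theta(T)\sim\pi^2/(4T)$ as $T\to\infty$.**

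## I. INTRODUCTION

Let $X_1,X_2,\dots$ be independent draws from an unknown distribution $\mathbb P=(p_1,p_2,\dots)$ on the positive integers. The missing mass $M_n$ is the total probability of the symbols absent from $X_1,\dots,X_n$. Ohannessian and Dahleh [1] showed that the decay of its mean is controlled by the following quantities.

**Definition** ([1]). The accrual function of $\mathbb P$ is $F(x)=\sum_{p_i\le x}p_i$. Its lower and upper accrual rates are

$$\underline\rho=\liminf_{x\to0}\frac{\log F(x)}{\log x},\qquad \overline\rho=\limsup_{x\to0}\frac{\log F(x)}{\log x}.$$

They singled out rates below one as the heavy-tailed regime, where the sample is needed to estimate $M_n$. Within that regime, we determine how far into the future the sample remains informative.

### A. Forecast Performance

Fix $T>1$, and write $M_{Tn}$ for $M_{\lfloor Tn\rfloor}$.

**Definition.** A forecast is a sequence of nonnegative functions $\hat M_n$ of $X_1,\dots,X_n$. Its error is

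$$\mathrm{err}_n=\big|\log(\hat M_n/M_{Tn})\big|.$$

It is consistent if $\mathrm{err}_n\to0$ in probability, and strongly consistent if this holds almost surely.

We use a ratio because $M_{Tn}\to0$, so that even the constant $0$ has vanishing additive error.

### B. The Good-Turing Estimator and Its Extrapolations

Let $K_{n,k}$ count the symbols seen exactly $k$ times. The Good-Turing statistics [2] are

$$G_{n,k}=(k+1)K_{n,k+1}/n,$$

and $G_{n,0}$ estimates $M_n$. It is consistent in relative error under regular variation and related conditions [3], [4], while no estimator is so for all distributions [5].

Extrapolation to larger samples goes back to Good and Toulmin [6], and forecasts of the coverage $1-M_{Tn}$ are in routine use in ecology [7]. The sharpest theory concerns the closely related number of new symbols, and is of two kinds.

The first kind is additive and worst-case. The normalized number of new symbols can be predicted for $T$ up to order $\log n$ [8]. For fixed $T$, Polyanskiy and Wu [9] found that the minimax error is $n^{-\min(1/T,1/2)}$ up to logarithms, and Eriksson [10] sharpened the logarithms. The second kind is relative, and assumes regular variation, with a second-order condition when rates are sought [11], [10].

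An additive bound is uninformative once the target is smaller than the bound, and regular variation forces $\underline\rho=\overline\rho$. Neither kind therefore settles our question.

### C. A Linear Programming Forecast

We identify $F$ with the probability measure $dF$ on $[0,1]$. Write $\mathrm{poi}_k(\lambda)=e^{-\lambda}\lambda^k/k!$. For a finite measure $Q$ on $[0,1]$, put

$$L_Q(t)=\int e^{-ntx}\,dQ(x),\qquad c_k(Q)=\int \mathrm{poi}_k(nx)\,dQ(x).$$

Both depend on $n$, and for $|z|\le1$,

$$L_Q(1-z)=\sum_{k\ge0}c_k(Q)z^k. \tag{1}$$

**Definition.** Let $R=\lceil\log^2n\rceil$. A probability measure $Q$ on $[0,1]$ fits the sample if

$$\big|\sqrt{c_k(Q)}-\sqrt{G_{n,k}}\big|\le R/\sqrt n\qquad(0\le k<R).$$

The LP forecast is the minimum of $L_Q(T)$ over all $Q$ that fit, or $0$ if none does.

The constraints are linear in $Q$. Programs of this type are due to Efron and Thisted [12] and Valiant and Valiant [13]. Our contribution is the analysis and the matching converse.

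### D. Overview of Results

For a distribution with $\overline\rho<1$, we call

$$\theta=\frac{\overline\rho-\underline\rho}{1-\underline\rho}$$

its irregularity. In section II we define an exponent $\kappa(\theta,T)$ and a threshold $\Theta(T)$, and prove that

$$\frac{\pi^2T}{4(T^2+\pi^2)}\le\Theta(T)\le\frac{\pi^2}{4T}.$$

In section III-A we show that if $\theta<\Theta(T)$, the LP forecast has error at most $n^{-(1-\underline\rho)\kappa+o(1)}$, with $\kappa>0$. In sections III-B and III-C we fix any two distinct rates below one. We show that no forecast improves this exponent on all distributions with those rates, and that none is consistent on all of them if $\theta>\Theta(T)$.

For example, all distributions with accrual rates $0.5$ and $0.55$ can be forecast 24-fold by one procedure, and no procedure forecasts them all 25-fold. The case $\underline\rho=0$ also yields a result with no tail assumption: $n^{-\Theta(T)}$ is the critical size of a future missing mass that can be forecast uniformly. This lies polynomially below the level $n^{-1/T}$ that the additive theory suggests.

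Bounding extrapolation error by analytic continuation is an idea from [9], [10]. What changes in relative error is that the unknown size of the target constrains both the continuation and the sampling noise. This turns the bound into an obstacle problem.

## II. FORECAST EXPONENT AND THRESHOLD

Let $\mathbb H=\{\Re t>0\}$ and $\mathbb D=\{|t-1|<1\}$. For $0\le\theta\le1$ and $T>1$, put

$$A(t)=\theta\Big(1-\frac{\Re t}{T}\Big)_+,\qquad B(t)=\theta-\frac12-\frac{\theta}{2T}\big(1-|t-1|^2\big).$$

**Definition.** A subharmonic function $v$ on $\mathbb H$ is admissible if $v\le A$ on $\mathbb H$ and $v\le B$ on $\mathbb D$. The forecast exponent and the threshold are

$$\kappa(\theta,T)=-\sup_{v\text{ admissible}}v(T),\qquad \Theta(T)=\inf\{\theta:\kappa(\theta,T)=0\}.$$

In section III, $v$ will be a normalized logarithm of the difference between two curves $L_Q$ that fit the same sample. Positivity of the measures gives the bound $A$, and the data give the bound $B$. Both bounds increase with $\theta$, so $\kappa$ is nonincreasing in $\theta$.

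We use three standard facts from potential theory [14, Ch. 3], allowing $-\infty$ as a subharmonic function.

- **(P1)** Given subharmonic functions that are uniformly bounded above, the upper semicontinuous regularization of their supremum is subharmonic. So is that of the limit superior of a sequence of them.
- **(P2)** Consider a domain whose boundary contains a segment. A subharmonic function on it that is bounded above, with nonpositive upper limits at all but finitely many boundary points, is nonpositive.
- **(P3)** If $v$ is subharmonic near $t$, and $t$ is a boundary point of an open disc or an endpoint of an open segment, then $v(t)$ is the upper limit of $v$ at $t$ along that disc or segment.

Let $O$ equal $\min(A,B)$ on $\mathbb D$ and $A$ elsewhere. This obstacle is upper semicontinuous. By (P1) there is therefore a largest admissible function $V$, and $V(T)=-\kappa$. We will often use

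$$\Re\frac1t-\frac12=\frac{1-|t-1|^2}{2|t|^2},\qquad B(T)=\frac{\theta T-1}{2}. \tag{2}$$

**Lemma 1.** *The largest admissible function has the following properties.*

*(a) $-\frac12\le V\le\theta$, and $0\le\kappa\le\big(\frac12-\theta+\frac\theta{2T}\big)_+$.*

*(b) $V(t)\le\theta-\Re(1/t)$ on $\mathbb H\setminus\mathbb D$.*

*(c) If $\kappa=0$, then $V=0$ on the whole line $\Re t=T$.*

*Proof.* For (a), the constant $\min(0,B(1))$ is admissible.

For (b), (P3) gives $V\le\theta-\frac12$ on $\partial\mathbb D\setminus\{0\}$. Now apply (P2) to $V-\theta+\Re(1/t)$ on $\mathbb H\setminus\overline{\mathbb D}$.

For (c), fix $y>0$. Define $v(t)=\max\{V(t),V(\bar t+iy)\}$ when $\Im t>y/2$, and $v=V$ otherwise. Then $v$ is upper semicontinuous, dominates $V$, and equals $V$ on the dividing line, so it is subharmonic. It is admissible because $O$ is a nondecreasing function of $|\Im t|$ on each vertical line. Hence $0\ge V(T+iy)\ge V(T)=0$. Negative $y$ is symmetric. □

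For $\theta=0$, the function $\max\{-\Re(1/t),-\frac12\}$ is admissible, and Lemma 1 gives $\kappa(0,T)=\min(1/T,1/2)$. The exponent of [9] thus reappears at zero irregularity.

To describe the threshold when $T>2$, let

$$\Omega=\{0<\Re t<T\}\setminus\overline{\mathbb D}.$$

This domain is simply connected and symmetric about the real axis. Map it conformally onto the upper half-plane by $\phi$, with $\phi(2)=0$ and $\phi(T)=\infty$. Scale $\phi$ so that the rest of the line $\Re t=T$ goes to $\{\xi\in\mathbb R:|\xi|>1\}$. By symmetry, the circle $\partial\mathbb D\setminus\{0\}$ goes to an interval $(-q(T),q(T))$.

**Theorem 1.** *For every $T>1$ we have $\Theta(T)>1/T$, and*

$$\frac{\pi^2T}{4(T^2+\pi^2)}\le\Theta(T)\le\min\Big\{\frac{\pi^2}{4T},\frac{T}{2T-1}\Big\}. \tag{3}$$

*For $T\ge7$ we have exactly $\Theta(T)=q(T)/2$.*

*Proof.* The lower bounds rest on one observation. We have $V\le0$ on $\Re t\ge T$. Suppose also that near $T$, for some $c>0$,

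$$V(t)\le-c\,(T-\Re t)+O(|t-T|^2)\qquad(\Re t<T). \tag{4}$$

Then the mean of $V$ over a small circle around $T$ is negative, so $\kappa>0$.

At $\theta=1/T$, both $B$ and $\theta-\Re(1/t)$ have the form of the right side of (4), and at each point $V$ is bounded by one of them. The resulting bound on the mean over a fixed small circle is continuous in $\theta$. It therefore stays negative for slightly larger $\theta$, and $\Theta(T)>1/T$.

Next, let

$$g(t)=\frac{\pi}{2T}\,\Re\cot\frac{\pi t}{2T}.$$

This function is positive and harmonic in the strip $0<\Re t<T$, and vanishes on its sides except at $0$. Moreover,

$$0\le\Re\frac1t-g(t)\le\frac{\Re t}{T^2},\qquad \partial_xg(T+iy)=-\frac{\pi^2}{4T^2\cosh^2(\pi y/2T)}. \tag{5}$$

The inequalities follow from (P2), since the middle expression is bounded and harmonic in the strip.

*Lower bound in (3).* For $T\le2$ it follows from $\Theta>1/T$. Let $T>2$, suppose $\kappa=0$, and put $c=1-4\theta/T$. If $c>0$, then $A-cg\ge\theta-\frac12$ on the circle, so $V\le A-cg$ on $\Omega$ by (P2). Since (4) cannot hold, we obtain $\theta/T\ge c\pi^2/(4T^2)$. This is also true when $c\le0$, and it rearranges to the claim.

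*Upper bound in (3).* Lemma 1(a) gives $\Theta\le T/(2T-1)$, which is below $\pi^2/(4T)$ when $T\le\pi$. For $T>\pi$, take $\theta=\pi^2/(4T)$. Let $v=A-g$ in the strip and $v=0$ on $\Re t\ge T$. By (5), $\partial_xv\le0$ on the left of the line $\Re t=T$. The normal derivative thus jumps upward across the line, and $v$ is subharmonic.

Clearly $v\le A$. Also $v\le\theta-\Re(1/t)$ in the strip, by (5) and $\theta\ge1/T$. On $\mathbb D$ this is at most $B$, by (2), $|t|\le2$ and $\theta/T\le1/4$. So $v$ is admissible, and $v(T)=0$.

*The exact value.* Let $w$ be the bounded harmonic function on $\Omega$ with boundary values $\theta$ on the imaginary axis, $\theta-\frac12$ on the circle, and $0$ on $\Re t=T$. Then $V\le w$ by (P2). By the Poisson formula in the half-plane, at a point of the line with image $\xi$,

$$-\partial_xw=\frac{|\phi'|}{\pi}\Big(\frac{2\theta}{\xi^2-1}-\frac{q}{\xi^2-q^2}\Big). \tag{6}$$

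Since $\phi$ has a simple pole at $T$, the value of (6) at $T$ is a positive multiple of $2\theta-q$. By (4), $\Theta\ge q/2$. In particular, $q/2\le\pi^2/(4T)$.

Now let $T\ge7$ and $\theta=q/2\le\pi^2/28$. Define the continuous function $v$ to be $B$ on the disc, $w$ on $\Omega$, and $0$ on $\Re t\ge T$. We have $v\le A$, by (P2) and because $\theta-\frac12\le A$ on the closed disc. Each piece is subharmonic, and (6) is nonnegative, so $v$ is subharmonic across the line.

It remains to check the circle. By (P2), $w\ge-(1-2\theta)\Re(1/t)$ on $\Omega$, with equality on the circle. The radial derivative of $v$ just outside the circle is therefore at least $(1-2\theta)/|t|^2\ge(1-2\theta)/4$. Just inside it equals $\theta/T$, which is smaller for our $\theta$ and $T$. Hence $v$ is admissible, and $\kappa=0$. □

## III. DEPENDENCE ON THE ACCRUAL RATES

### A. Performance of the LP Forecast

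We first separate out the randomness.

**Lemma 2.** *Uniformly in $\mathbb P$, outside an event whose probability decays faster than any power of $n$, the measure $F$ fits the sample and*

$$\big|\sqrt{M_{Tn}}-\sqrt{L_F(T)}\big|\le2R/\sqrt n.$$

*Proof.* A Poisson variable with integer mean $m$ equals $m$ with probability at least $1/(e\sqrt m)$. It thus suffices to prove each assertion for a Poisson sample size, under which the symbol counts are independent. For a sum $Y$ of independent $[0,1]$-valued variables, the Chernoff bound gives

$$\Pr\{|\sqrt Y-\sqrt{\mathbf EY}|>\sqrt R\}\le2e^{-R}.$$

Applying this to $K_{n,k+1}$, whose mean is $nc_k(F)/(k+1)$, proves the first assertion.

For the second, take a sample size with mean $\lfloor Tn\rfloor$. All symbols with $p_i>R/n$ are seen, except with probability at most $ne^{-R}$. Let $M'$ be the missing mass of the remaining symbols. Apply the Chernoff bound to $nM'/R$, and note that $|\mathbf EM'-L_F(T)|\le e^{-R}+1/n$. □

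**Theorem 2.** *Let $T>1$, and let $\mathbb P$ have $\overline\rho<1$ and irregularity $\theta<\Theta(T)$. Then $\kappa(\theta,T)>0$, and the LP forecast satisfies, almost surely,*

$$\mathrm{err}_n\le n^{-(1-\underline\rho)\kappa(\theta,T)+o(1)}.$$

*Proof.* Write $a=\underline\rho$ and $b=\overline\rho$. Splitting the integral as in [1] gives $L_F(T)\ge e^{-T}F(1/n)$ and $L_F(s)\le F(R/n)+e^{-sR}$. Hence

$$L_F(T)\ge n^{-b-o(1)},\qquad L_F(s)\le n^{-a+o(1)}\quad\text{for each fixed }s>0. \tag{7}$$

Almost surely, the conclusions of Lemma 2 hold for all large $n$. Any $Q=Q_n$ that fits the sample then satisfies

$$\big|\sqrt{c_k(Q)}-\sqrt{c_k(F)}\big|\le2R/\sqrt n\qquad(k<R). \tag{8}$$

Put $S=L_F+L_Q$ and $f=L_F-L_Q$. For fixed $0<s\le1$, (1) and (8) give

$$L_Q(s)\le2L_F(s)+8R^3/n+(1-s)^R,$$

so $S(s)\le n^{-a+o(1)}$. Every subsequence thus has a further subsequence along which $S(T)=n^{-b'+o(1)}$ for some $b'\in[a,b]$. We work along the latter.

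The function $S$ is nonincreasing and log-convex on $(0,\infty)$. Interpolating between $s$ and $T$, and then letting $s\to0$, gives for each $x>0$

$$S(x)\le S(T)\,n^{(b'-a)(1-x/T)_++o(1)}. \tag{9}$$

We have two bounds on $f$. On $\mathbb H$, positivity gives $|f(t)|\le S(\Re t)$. For $|z|<1$, (1) gives $(c_k(F)+c_k(Q))|z|^{2k}\le S(1-|z|^2)$, and then (8) gives

$$|f(1-z)|\le3R^2\sqrt{S(1-|z|^2)/n}+2|z|^R. \tag{10}$$

Consider the functions

$$v_n(t)=\frac{\log\big(|f(t)|/S(T)\big)}{(1-a)\log n}.$$

They are subharmonic on $\mathbb H$ and uniformly bounded above. By (9) and (10), $\limsup v_n$ is at most $A$ on $\mathbb H$ and at most $B$ on $\mathbb D$, with $(b'-a)/(1-a)\le\theta$ in place of $\theta$. Its regularization is therefore admissible, by (P1). Hence $\limsup v_n(T)\le-\kappa$. As the subsequence was arbitrary,

$$|f(T)|/S(T)\le n^{-(1-a)\kappa+o(1)}.$$

Since $\kappa>0$ by the definition of $\Theta$, the same bound holds for $|\log(L_Q(T)/L_F(T))|$.

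Finally, Lemma 2 and (7) give $|\log(M_{Tn}/L_F(T))|\le n^{-(1-b)/2+o(1)}$. This is within the claimed bound, because Lemma 1(a) gives $(1-a)\kappa\le(1-a)(1-\theta)/2=(1-b)/2$. □

### B. Perturbations That the Sample Cannot Detect

For the converse we turn $V$ back into a Laplace transform. We use Hörmander's theorem [15, Thm. 4.4.2] in one variable: if $\psi$ is subharmonic on an open set $U\subset\mathbb C$ and $\int_U|\gamma|^2e^{-\psi}<\infty$, then $\bar\partial u=\gamma$ has a solution with

$$\int_U|u|^2e^{-\psi}(1+|t|^2)^{-2}\le\int_U|\gamma|^2e^{-\psi}. \tag{11}$$

For a real function $\sigma$ on $[0,\infty)$, with positive and negative parts $\sigma_\pm$, write

$$f(t)=\int_0^\infty e^{-t\lambda}\sigma(\lambda)\,d\lambda,\qquad I_\pm=\int_0^\infty e^{-T\lambda}\sigma_\pm(\lambda)\,d\lambda.$$

**Lemma 3.** *Let $0<\theta<1$ and $T>1$. For every small enough $\epsilon>0$ there is $\eta\in(0,\epsilon)$ such that, for all large $\nu$, some real $C^1$ function $\sigma$ with $\sigma(0)=0$ satisfies*

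$$|\sigma(\lambda)|\le\nu^{\theta+\epsilon}e^{-2\eta\lambda},\qquad |f(t)|\le\nu^{B(t)+\epsilon}\ \text{ for }|t-1|\le1+\eta, \tag{12}$$

$$I_+\le1,\qquad I_+-I_-\ge\nu^{-\kappa-\epsilon}. \tag{13}$$

*If $\theta>\Theta(T)$, the same holds with (13) replaced by*

$$I_+\ge\nu^{4\epsilon},\qquad I_-\le\nu^{-\eta^2}I_+. \tag{14}$$

*Proof.* We first build a weight. Let $\tilde V(t)$ be the average of $V$ over the disc of radius $\eta$ around $t+5\eta$, against a smooth radial probability density. On $U=\{\Re t>-4\eta\}$, set

$$W(t)=\tilde V(t)-\eta\,(\Re t-T+5\eta).$$

Then $W$ is subharmonic, and it is Lipschitz because $V$ is bounded. Also $\tilde V(t)\ge V(t+5\eta)$. With $O(\eta)$ denoting a bound whose constant depends only on $T$, we have

$$\begin{aligned}W&\le\theta+O(\eta)&&\text{on }U,\\ W&\le-4\eta^2&&\text{on }\Re t=T-\eta,\\ W&\le B+O(\eta)&&\text{on }|t-1|\le1+\eta.\end{aligned} \tag{15}$$

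The first two bounds follow from $V\le A$. For the third, each point $t'$ entering the average lies within $6\eta$ of $t$, and in the disc with center and radius $1+5\eta$. Thus $\Re(1/t')\ge\frac12-\frac52\eta$. It follows that $V(t')\le B(t')+\frac52\eta$, by admissibility if $t'\in\mathbb D$ and by Lemma 1(b) otherwise.

*Construction for (13).* By (P3), there are arbitrarily small $\eta$ with $W(T)\ge-\kappa-\epsilon/2$. Fix one for which the $O(\eta)$ terms are below $\epsilon/2$.

Put $r=1/\log\nu$. Let $\chi$ be $\nu^{W(T)}$ times a smooth bump that equals $1$ on $|t-T|\le r/2$, vanishes outside $|t-T|\le r$, and has gradient $O(1/r)$. Solve

$$\bar\partial u=\frac{\bar\partial\chi}{t-T}$$

with $\psi=2W\log\nu$. The weight $\nu^W$ changes by a bounded factor over distances $O(r)$, so the right side of (11) is $\nu^{o(1)}$. The function

$$h=\chi-(t-T)u$$

is analytic on $U$. Since $u$ is analytic near $T$, we have $h(T)=\chi(T)$. The mean value inequality on discs of radius $r$, together with (11), gives uniformly on $\Re t\ge-2\eta$

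$$|h(t)|\le\nu^{W(t)+o(1)}(1+|t|)^3. \tag{16}$$

Now set

$$f(t)=\frac{h(t)+\overline{h(\bar t)}}{2(t+2)^6},\qquad \sigma(\lambda)=\frac1{2\pi}\int_{\mathbb R}f(x+iy)e^{(x+iy)\lambda}\,dy.$$

The function $f$ is analytic and $O((1+|t|)^{-3})$ on $\Re t\ge-2\eta$. So $\sigma$ does not depend on $x\ge-2\eta$, is real and $C^1$, vanishes for $\lambda\le0$, and has Laplace transform $f$.

The choice $x=-2\eta$, with (15) and (16), gives the first part of (12). The second part is immediate from the same two displays. The choice $x=T-\eta$ gives $|\sigma(\lambda)|\le\nu^{-4\eta^2+o(1)}e^{(T-\eta)\lambda}$, so $I_+\le1$. Finally, $I_+-I_-=f(T)=\nu^{W(T)}(T+2)^{-6}$. This proves (13).

*Construction for (14).* Choose $\theta_1<\theta$ with $\kappa(\theta_1,T)=0$, and let $\epsilon<(\theta-\theta_1)/10$. Form $V$, $W$ and $B_1$ with $\theta_1$ in place of $\theta$, and take $\eta$ small compared with $\epsilon$. By Lemma 1(c), $W\ge0$ on the whole line $\Re t=T-5\eta$.

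Let $\chi$ now be a smooth function of $\Re t$ that rises from $0$ to $1$ on $[T-5\eta,T-5\eta+r]$, with derivative $O(1/r)$. The factor $1/(t-T)$ is square integrable along this band, so the right side of (11) is again $\nu^{o(1)}$. Define $u,h,f,\sigma$ as before.

Inequality (16) now holds with an additional $O(1)$ term on $\Re t\ge T-6\eta$. In that region, $B_1(t)\ge B_1(T)-O(\eta)\ge-O(\eta)$, by (2) and $\theta_1>1/T$. So (12) still holds, with $\theta_1$ and $B_1$.

On the line $\Re t=T-\eta$, the mean value inequality applied to $h-1$ gives

$$\big|f(t)-(t+2)^{-6}\big|\le\nu^{-4\eta^2+o(1)}(1+|t|)^{-3}.$$

The function $(t+2)^{-6}$ is the Laplace transform of $\lambda^5e^{-2\lambda}/120$, which is nonnegative. Hence $\sigma_-(\lambda)\le\nu^{-4\eta^2+o(1)}e^{(T-\eta)\lambda}$. It follows that

$$I_-\le\nu^{-4\eta^2+o(1)},\qquad I_+\ge f(T)=(T+2)^{-6}.$$

Multiply $\sigma$ by $\nu^{(\theta-\theta_1)/2}$. Since $B-B_1\ge(\theta-\theta_1)/2$ everywhere, both (12) and (14) hold. □

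### C. Limits on Every Forecast

**Theorem 3.** *Let $T>1$, $0\le a<b<1$ and $\theta=(b-a)/(1-a)$. Consider any forecast, which may depend on $a$ and $b$.*

*(i) For every $\delta>0$ there is a distribution with $\underline\rho=a$ and $\overline\rho=b$ such that, for infinitely many $n$,*

$$\Pr\{\mathrm{err}_n>n^{-(1-a)\kappa(\theta,T)-\delta}\}\ge1/3.$$

*(ii) If $\theta>\Theta(T)$, there is $\delta=\delta(a,b,T)>0$ and a distribution with $\underline\rho=a$ and $\overline\rho=b$ such that, for infinitely many $n$,*

$$\Pr\{\mathrm{err}_n>\delta\log n\}\ge1/3.$$

We first defeat the forecast at one sample size, using two Poisson process priors; such priors appear in this role in [11]. We then repeat the construction across scales, in the spirit of [5].

*Proof.* Put $\nu=n^{1-a}$. Take $\sigma$ from Lemma 3, with (13) for part (i) and (14) for part (ii). Lemma 1(a) gives $\kappa<(1-\theta)/2$, so we may assume $\kappa+5\epsilon<(1-\theta)/2$. In part (i), also take $5\epsilon<\delta$ and set $d_n=\nu^{-\kappa-5\epsilon}$. In part (ii), set $d_n=\frac14\eta^2\log\nu$. It suffices to make the error exceed $d_n$.

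*Step 1: two priors.* Fix a background distribution $\mathbb P_0$ whose accrual function is of exact order $x^b$ near $0$, and which leaves infinitely many labels unused. With $\lambda_0=(\theta/T)\log\nu$, define measures on $(0,\infty)$ by

$$\mu_\pm(d\lambda)=\Big(\nu^{-\theta-3\epsilon}\sigma_\pm(\lambda)+\nu^{-\epsilon}e^{-\eta(\lambda-\lambda_0)}\mathbf 1_{\lambda\ge\lambda_0}\Big)d\lambda.$$

By (12), their densities and total masses are $O(\nu^{-\epsilon})$, and their first moments are $O(\nu^{-\epsilon}\log\nu)$.

Under the prior $\pm$, draw a Poisson process with intensity $\nu\mu_\pm(d\lambda)/\lambda$. This intensity is finite because $\sigma$ is $C^1$ and $\sigma(0)=0$. Each point $\lambda$ becomes a new symbol with weight $\lambda/n$. Label these symbols independently and uniformly from a finite set of unused labels, the same for both priors, so large that a repeated label has probability $o(1)$. Weights with equal labels are added.

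Give the background the weights $(1-z_0)\mathbb P_0$, where $z_0=n^{-a}\mu_-(0,\infty)=o(1)$. Let $Z$ be the sum of all the weights $w_i$, and let $p_i=w_i/Z$.

Under the prior $-$, we have $\mathbf EZ=1$. Under the prior $+$, (12) at $t=0$ gives

$$|\mathbf EZ-1|=n^{-a}\nu^{-\theta-3\epsilon}|f(0)|=o(n^{-1/2}).$$

In both cases $\mathrm{Var}\,Z=\nu n^{-2}\int\lambda\,d\mu_\pm=o(1/n)$. Thus

$$Z=1+o_P(n^{-1/2}). \tag{17}$$

Since $a<1$, the new symbols also satisfy

$$\mathbf E\sum_{\text{new}}w_i^{1-a}=\int\lambda^{-a}\,d\mu_\pm=O(\nu^{-\epsilon}). \tag{18}$$

*Step 2: the sample cannot distinguish the priors.* First let the counts be independent Poisson variables with means $nw_i$. The background counts have the same law under both priors. The numbers of new symbols seen $k+1$ times, for $k\ge0$, are independent Poisson variables with means $\nu\gamma_k^\pm/(k+1)$, where

$$\gamma^\pm_k=\int\mathrm{poi}_k\,d\mu_\pm.$$

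Given these numbers, the labels have the same law under both priors. The relative entropy between the two observations is therefore at most

$$D=\nu\sum_{k\ge0}(\gamma_k^+-\gamma_k^-)^2/\gamma_k^-.$$

The difference $\gamma_k^+-\gamma_k^-$ is $\nu^{-\theta-3\epsilon}$ times the $k$th Taylor coefficient of $f(1-z)$. Cauchy's estimate on the circle $|z|^2=y$, with (12), gives

$$\nu(\gamma_k^+-\gamma_k^-)^2\le\nu^{-4\epsilon}y^{-k}e^{-\lambda_0(1-y)},\qquad0<y\le(1+\eta)^2. \tag{19}$$

For $k\le\lambda_0$, take $y=k/\lambda_0$, as a limit if $k=0$. By Stirling's formula, (19) is at most $e\sqrt{k+1}\,\nu^{-4\epsilon}\mathrm{poi}_k(\lambda_0)$. Since $\mathrm{poi}_k(\lambda+s)\ge e^{-s}\mathrm{poi}_k(\lambda)$ for $s\ge0$, we have $\gamma_k^-\ge\frac12\nu^{-\epsilon}\mathrm{poi}_k(\lambda_0)$. These terms contribute $O(\nu^{-3\epsilon}\lambda_0^{3/2})$ to $D$.

For $k>\lambda_0$, integrating over $\lambda\ge k$ gives $\gamma_k^-\ge\nu^{-\epsilon}e^{-\eta(k-\lambda_0)}/(2e\sqrt k)$. With $y=(1+\eta)^2$, these terms contribute at most

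$$2e\,\nu^{-3\epsilon}e^{2\eta\lambda_0}\sum_k\sqrt k\,\Big(\frac{e^\eta}{(1+\eta)^2}\Big)^k=O(\nu^{-\epsilon}),$$

because $e^{2\eta\lambda_0}\le\nu^{2\epsilon}$. So $D\to0$, and the total variation distance tends to zero by Pinsker's inequality.

To return to a fixed sample size, order the Poisson observations at random, and keep the first $n$ if there are at least $n$. Given the weights and this event, they form an independent sample from $(p_i)$. By (17), the event has conditional probability $\frac12+o_P(1)$ given the weights. Hence the two marginal laws of $(X_1,\dots,X_n)$ are also at total variation distance $o(1)$.

*Step 3: the targets differ.* Let $Y=\sum_iw_ie^{-Tnw_i}$. Since $n^{-a}\nu^{-\theta}=n^{-b}$, its mean under the prior $\pm$ is

$$\ell_\pm=\ell_0+n^{-b}\nu^{-3\epsilon}I_\pm.$$

Here $\ell_0$ comes from the background and the common part of $\mu_\pm$, and is of exact order $n^{-b}$. The variance of $Y$ is $\nu n^{-2}\int\lambda e^{-2T\lambda}d\mu_\pm\le\ell_\pm/n$.

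By (17), normalizing the weights changes each term with $w_i\le R/n$ by a factor $1+o_P(R/\sqrt n)$, uniformly. The remaining terms total $O_P(e^{-R/2})$, before and after normalization. Lemma 2, applied given the distribution, now yields

$$\log(M_{Tn}/\ell_\pm)=O_P\big(R\,\nu^{-(1-\theta)/2}\big)=o_P(d_n).$$

Under (13), $\ell_+/\ell_--1$ is at least a constant multiple of $\nu^{-\kappa-4\epsilon}$. Under (14), $\ell_+/\ell_-$ is at least a constant multiple of $\nu^{\eta^2}$. In either case, $\log(\ell_+/\ell_-)\ge3d_n$ for large $n$.

The two events $\{|\log(\hat M_n/\ell_\pm)|<3d_n/2\}$ are therefore disjoint. By Step 2, $\mathrm{err}_n>d_n$ with probability at least $\frac12-o(1)$ under one of the priors.

Using (18), we can fix a realization and conclude as follows. For every large $n$, we can add a finite block of symbols to $\mathbb P_0$, and shrink $\mathbb P_0$ proportionally, so that

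$$\sum_{\text{block}}p_i^{1-a}=o(1),\qquad\Pr\{\mathrm{err}_n>d_n\}>2/5. \tag{20}$$

*Step 4: one distribution for infinitely many $n$.* Start from $p_{2i}\propto i^{-1/(1-b)}$, whose accrual function is of exact order $x^b$. Apply (20) repeatedly, at sizes $n_1<n_2<\cdots$, each time using the previous distribution as background.

By taking $n_j$ large, we can make the sum in (20), and hence the mass of block $j$, as small as we like. Arrange that these sums total at most $\frac12$. The distributions then converge in total variation to a limit $\mathbb P$, and no probability shrinks by more than a factor of $2$. For small $x$ the limit satisfies

$$cx^b\le F(x)\le Cx^b+x^a,$$

so $a\le\underline\rho\le\overline\rho\le b$.

For fixed $n$, the probability and the missing mass of each sample are continuous in total variation, and the missing mass is positive here. So $\Pr\{\mathrm{err}_n>d_n\}$ is lower semicontinuous. If later blocks are small enough, this probability remains at least $\frac13$ under $\mathbb P$ at every $n_j$.

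Finally, we make the rates exact. Between stages, insert a block of equal probabilities $x$, with total mass about $x^a/\log(1/x)$, for a very small $x$. Its sum in (20) is about $1/\log(1/x)$, so it disturbs nothing above, and these blocks force $\underline\rho=a$. Also, after stage $j$, choose $x_j\to0$ below half of every block probability so far, and keep the total mass of later blocks below $x_j^b$. Then $F(x_j)=O(x_j^b)$, which forces $\overline\rho=b$. □

Combining the three theorems gives explicit ranges.

**Corollary.** *If $\mathbb P$ has a single accrual rate $\rho<1$, the LP forecast is strongly consistent for every fixed $T>1$. For given rates $a<b<1$ with irregularity $\theta$, it is strongly consistent when $\theta<\pi^2T/(4T^2+4\pi^2)$, and no forecast is consistent on all distributions with these rates when $T>\pi^2/(4\theta)$.*

The threshold also has a meaning when nothing is assumed about the tail.

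**Corollary.** *Fix $T>1$ and $0<b<1$, and let $\mathcal P_n$ be the set of all distributions with $\mathbf E[M_{Tn}]\ge n^{-b}$. If $b<\Theta(T)$, the LP forecast is consistent uniformly over $\mathcal P_n$. If $b>\Theta(T)$, no forecast is.*

*Proof.* Since $\mathbf E[M_{Tn}]\le eL_F(T)$, every sequence $\mathbb P_n\in\mathcal P_n$ satisfies (7) with $a=0$. The proof of Theorem 2 uses only (7) and Lemma 2, which is uniform in the distribution. This gives the first claim.

For the second, apply Theorem 3(ii) with rates $0$ and $b'\in(\Theta(T),b)$. The resulting distribution lies in $\mathcal P_n$ for all large $n$, because $\mathbf E[M_{Tn}]\ge(1-1/n)^{Tn}F(1/n)$. □

### D. Remarks

We have not decided consistency at the boundary $\theta=\Theta(T)$, and we do not treat $\overline\rho\ge1$. The lower bounds concern the class of all distributions with given rates; a particular member may be easier to forecast. For $1<T<7$ the threshold is still sharp, but we describe it only through the obstacle problem and the bounds of Theorem 1.

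## IV. CONCLUSION

The two accrual rates were introduced in [1] as upper and lower bounds on the decay of the expected missing mass. We have shown that their normalized gap determines how far that decay can be followed from data. When the rates coincide below one, every fixed multiple of the sample size is within reach. Any gap makes the guaranteed range finite, and for small irregularity $\theta$ this range is asymptotic to $\pi^2/(4\theta)$.

The proof also explains why the range exceeds the value $1/\theta$ that analytic continuation from the data alone provides. A small future missing mass forces the Laplace transform of the accrual function to be small on an entire half-plane, which restricts how much two explanations of the same sample can disagree. Fitting a nonnegative measure to the Good-Turing statistics uses this restriction automatically, and Theorem 3 shows that no other use of the sample improves the resulting threshold or exponent.
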